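# DIN: Exactly How Many Samples Does It Take to Learn Invariance Without Environment Partition?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auxiliary information, such as a time index, can replace environment labels in invariant learning, but it must first be searched for a good partition. We determine the exact statistical price of this search. In the worst case over classes $\mathcal R$ of candidate partitions, identifying the invariant features takes $(1+o(1))\log|\mathcal R|/C$ samples, where the capacity $C$ has a single-letter formula. The result covers arbitrary input distributions and any finite family of nonlinear feature extractors. Below the threshold, learning is impossible even when the auxiliary information is valid and determines the environment. Above it, one method succeeds without knowing the data distribution or using a biased reference model. The adversarial search in ZIN can miss the threshold by an unbounded factor, already in the Colored MNIST model.

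## 1 Introduction

Invariant learning seeks features whose relation to the label is the same in every environment [2, 3]. Environment labels are often missing, and several methods try to infer them [4, 5]. Lin, Zhu, Tan and Cui [1] proved that this cannot work from input-label pairs alone. They proposed ZIN, which searches an auxiliary variable $Z$ for the partition that most strongly violates invariance, and gave conditions under which its population objective identifies the invariant features.

A population analysis leaves a basic question open. In [1], the time index is the leading example of good auxiliary information, while the sample index is shown to fail. Yet in a finite dataset the time index *is* a sample index. What separates the two is the number of partitions searched relative to the number of samples. Where is the boundary, and which method reaches it?

We answer both questions. Let $E$ be the hidden environment and $\mathcal R$ the class of candidate partitions. Ruling out a spurious feature extractor $\Phi$ takes $(1+o(1))\log|\mathcal R|/C(\Phi)$ samples in the worst case, where

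$$C(\Phi)=\inf\big\{I(E;X,Y\mid U):\ U\text{ admissible},\ Y\perp U\mid\Phi(X)\big\}.$$

Here $U$ ranges over side information that obeys the same validity condition as $Z$. The capacity is the information about the environment that must stay hidden if $\Phi$ is still to look invariant.

Two matching results give this formula. Section 4 shows that a valid $Z$ can be worth no more than any given $U$ with $I(E;X,Y\mid U)<\log|\mathcal R|/n$. Section 5 gives a method that always recovers a $U$ this informative, up to a vanishing error. Section 6 shows that ZIN is governed by the smaller quantity $I(Y;E\mid\Phi(X))$. Appendix A gives the threshold when the learner also has an inductive bias.

## 2 Related Work

The closest work is [1], whose validity condition we adopt. Finite-sample theory for invariant learning mostly assumes observed environments [8, 9]. Pfister et al. [6] test invariance along a time ordering, and [7] treats continuous domain indices. These works do not give a matching threshold in terms of the partition class.

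Our method draws on calibration, whose link to invariance was established in [10, 11]. Asking that no member of a class improve on a forecast is the idea behind multicalibration [12], swap agnostic learning [13] and calibeating [15]. We use defensive forecasting [14] with a minimax step as in [16], followed by progressive averaging [17]. What we need from these tools is a conditional information bound with leading constant exactly one and no realizability assumption.

The lower bound adapts soft covering [18, 19, 20] to a deterministic class of periodic partitions. Related detection problems are studied in [22], and the form of $C$ resembles intrinsic information [21]. To our knowledge, the capacity and the matching bounds for invariant learning are new.

## 3 Preliminaries

Logarithms are natural, and $h$ is the binary entropy. The input $X$ lies in a standard Borel space, the label $Y$ lies in a finite set $\mathcal Y$, and $W=(X,Y)$. We fix a finite family $\mathcal F$ of measurable feature extractors with standard Borel ranges, such as feature masks or nonlinear networks. We write $\Phi$ for $\Phi(X)$. Its optimal cross-entropy risk is $H(Y\mid\Phi)$.

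A **model** $\theta$ is a law of $(E,W)$ with $E\in[K]$, together with an extractor $\Phi_v\in\mathcal F$ whose features $X_v=\Phi_v(X)$ satisfy $Y\perp E\mid X_v$. A **competitor** is an extractor in $\mathcal F$ with smaller risk than $\Phi_v$. We assume that no other extractor has exactly the risk of $\Phi_v$.

A **problem** consists of a law of $(Z,W)$ and a finite class $\mathcal R$ of measurable maps from the range of $Z$ to $[K]$. A learner knows $\mathcal F$ and $\mathcal R$, sees $n$ i.i.d. copies of $(Z,W)$, and returns an extractor. The problem **realizes** $\theta$ if the following two conditions hold.

**Condition 1.** $Y\perp Z\mid X_v$.

**Condition 2.** For some unknown $\rho^*\in\mathcal R$, the variable $E=\rho^*(Z)$ satisfies $(E,W)\sim\theta$.

Condition 1 is the invariance preserving condition of [1]. In the **general setting** nothing else is assumed, so $Z$ may influence the data in ways that no member of $\mathcal R$ captures. In the **pure setting** we also assume $W\perp Z\mid E$. All theorems hold in both.

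A standard Borel variable $U$, jointly distributed with $(E,W)\sim\theta$, is **admissible** if

- $Y\perp U\mid(X_v,E)$ in the general setting;
- $W\perp U\mid E$ in the pure setting.

Either requirement implies $Y\perp(E,U)\mid X_v$. In a problem realizing $\theta$, every randomized function of $Z$ is admissible. The **capacity** is

$$C=\min_{\Phi\text{ competitor}}C(\Phi),\qquad C(\Phi)=\inf_{\substack{U\text{ admissible}\\ Y\perp U\mid\Phi}}I(E;W\mid U).\tag{1}$$

A lower bound for a single model must exclude the learner that always returns $\Phi_v$. We call a learner **safe** if the following holds for every fixed law of $W$ and every sequence of problems with that law. Whenever $\Phi\in\mathcal F$ satisfies $Y\perp Z\mid\Phi$ throughout the sequence, the probability of returning an extractor with larger risk than $\Phi$ tends to zero. This is a weak requirement, met by consistent risk minimization that ignores $Z$.

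## 4 Impossibility Result

We first ask whether valid auxiliary information always removes the impossibility found in [1].

**Example.** Take the two models of [1], each with two equally likely environments and uniform binary $X_1,X_2,Y$.

- In CMNIST, $Y$ equals $X_1$ with probability $0.75$. Independently, $X_2$ equals $Y$ with probability $0.8$ or $0.9$, depending on $E$.
- In MCOLOR, $Y$ equals $X_2$ with probability $0.85$. Independently, $X_1$ equals $Y$ with probability $0.8$ or $0.7$, depending on $E$.

They have the same pooled law and different invariant features. Now reveal a uniform time $T\in[0,1)$, and let the environment alternate in time at an unknown integer frequency at most $M$. Time is valid and determines $E$. Nevertheless, the next theorem, with $U$ constant, shows that the two models cannot be told apart from $100\log M$ samples as $M\to\infty$. The reason is that $I(E;W)$ is $0.00997$ in the first model and $0.00670$ in the second, both below $1/100$.

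For the general statement, let $U$ be admissible and $\pi_e(u)=P(E=e\mid U=u)$. Cut $[0,1)$ into consecutive intervals of lengths $\pi_1(u),\dots,\pi_K(u)$. For an integer $\omega\ge1$, let $\rho_\omega(u,t)$ be the index of the interval containing the fractional part of $\omega t$. Let $Q$ be the law of $(Z,W)$ in which $Z=(U,T)$, with $T$ uniform and independent of $(U,W)$.

**Theorem 1.** *Let $U$ be admissible with $I(E;W\mid U)<r$. Put $M=\lfloor e^{nr}\rfloor$ and $\mathcal R=\{\rho_1,\dots,\rho_M\}$. There are laws $P_\omega$ of $(Z,W)$, each realizing $\theta$ with $\rho^*=\rho_\omega$, such that*

$$\mathrm{TV}\Big(\frac1{|\Omega|}\sum_{\omega\in\Omega}P_\omega^{\otimes n},\ Q^{\otimes n}\Big)\to0,$$

*where $\Omega$ is the set of primes in $(M/2,M]$.*

The proof is in Appendix B.1. Although $Z$ determines the environment, the sample behaves as if only $U$ had been observed.

## 5 DIN: Learning Invariance at Capacity

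We now present DIN, *Defensive INference of environments*, and show that Theorem 1 describes the only obstacle.

### 5.1 Method

DIN forecasts the data from $Z$ in such a way that no candidate partition can improve the forecast by much. The forecast itself serves as the inferred environment. This stage does not use $\mathcal F$.

Let $S\in[m]$ be a quantization of $W$, and let $b\ge1$ be an integer. Let $\mathcal U$ be the set of probability vectors on $[m]$ whose entries are positive multiples of $1/(m(b+1))$. Its size is $G\le(e(b+1))^m$. Rounding up the numbers $mbq_s$ to positive integers shows that

$$\text{for each probability vector } q \text{ there is } u\in\mathcal U \text{ with } q\le(1+1/b)\,u.\tag{2}$$

A **critic** is a map $\psi:\mathcal U\times[K]\to\mathcal U$, which revises a forecast after seeing a candidate environment.

**Stage 1.** Start from the uniform distribution $w_1$ on pairs $(\rho,\psi)$. For $t=1,\dots,N$, let $\bar w_t$ be $w_t$ normalized to sum to one, and take two steps.

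1. For each $z$, choose a distribution $p_t(\cdot\mid z)$ on $\mathcal U$ satisfying
$$\sum_u p_t(u\mid z)\sum_{\rho,\psi}\bar w_t(\rho,\psi)\frac{\psi(u,\rho(z))_s}{u_s}\le1+\frac1b\qquad\text{for all }s\in[m].\tag{3}$$
2. Using the $t$-th sample, update
$$w_{t+1}(\rho,\psi)=w_t(\rho,\psi)\sum_up_t(u\mid Z_t)\frac{\psi(u,\rho(Z_t))_{S_t}}{u_{S_t}}.$$

Return the soft partition $\hat\rho=N^{-1}\sum_tp_t$. For a fresh sample $(Z,W)$, draw $\hat U\sim\hat\rho(\cdot\mid Z)$. Information quantities involving $\hat U$ refer to this fresh sample, with the training data held fixed.

**Theorem 2 (Distribution-free environment inference).** *The linear system (3) is always feasible. Put $D=KG\log G$ and $B=\log(m(b+1))$. For every law of $(Z,W)$ and every $\rho\in\mathcal R$, with probability at least $1-\delta$,*

$$I(\rho(Z);S\mid\hat U)\le\frac{\log|\mathcal R|}N+\frac2b+\frac DN+B\sqrt{\frac{2(D+\log(1/\delta))}N}.$$

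The proof is in Appendix B.2. Only the first term depends on $\mathcal R$.

**Stage 2.** On the range of $X$ and of each $\Phi$, fix refining partitions with at most $2^k$ cells that generate the Borel sets. Write $[X]_k$ and $[\Phi]_k$ for the cells, and put $S_k=([X]_k,Y)$.

Take $k=\lceil\frac12\log\log n\rceil$, $S=S_k$ and $m=b=2^k|\mathcal Y|$. Run Stage 1 on $N=n-\lceil\sqrt n\rceil$ samples. Draw $\hat U$ for each remaining sample, and return

$$\arg\min_{\Phi\in\mathcal F}\ \hat H(Y\mid[\Phi]_k)+\lambda\,\hat I(Y;\hat U\mid[\Phi]_k),\tag{4}$$

where hats denote plug-in estimates on those samples. This is the objective of [1] with the partition fixed to $\hat\rho$.

### 5.2 Sufficient Condition for Identifiability

**Theorem 3.** *DIN is safe for every fixed $\lambda\ge0$. If $r<C$, there is $\lambda_0$ such that, for every fixed $\lambda\ge\lambda_0$, DIN returns $\Phi_v$ with probability tending to one. The convergence is uniform over problems that realize $\theta$ and have $\log|\mathcal R|\le nr$.*

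The proof is in Appendix B.3. DIN is not told $\theta$, the law of $Z$, or which setting holds. As in [1], $\lambda_0$ depends on the model. If the extractors are finite-valued, $\lambda=\log n$ works for every model.

### 5.3 Necessary Condition for Identifiability

**Theorem 4.** *If $r>C$, then for every safe learner there is a sequence of problems, realizing $\theta$ with $\log|\mathcal R|\le nr$, on which it returns $\Phi_v$ with probability tending to zero.*

The proof is in Appendix B.4. Thus, for $0<C<\infty$ and $|\mathcal R|\to\infty$, the best worst-case success probability jumps from zero to one at

$$n=(1+o(1))\,\frac{\log|\mathcal R|}{C}.$$

It also follows that no procedure with $N^{o(1)}$ inferred environments can reduce the coefficient of $\log|\mathcal R|/N$ in Theorem 2. Otherwise the proof of Theorem 3 would give a safe learner that beats the capacity.

### 5.4 Evaluating the Capacity

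**Proposition 1.**

*(a) In both settings, $I(Y;E\mid\Phi)\le C(\Phi)\le I(E;W)$. Moreover, $C(\Phi)=0$ if and only if $Y\perp E\mid\Phi$.*

*(b) In the pure setting with $K=2$, every $\Phi$ with $I(Y;E\mid\Phi)>0$ has $C(\Phi)=I(E;X,Y)$.*

*(c) In the general setting, let $X=(X_v,X_s)$ be finite-valued. Suppose that, for each $x_v$, the laws $P(Y=\cdot\mid x_v,x_s)$ are linearly independent as $x_s$ ranges over its conditional support. Then the identity extractor has capacity*

$$C(X)=I(Y;E\mid X)+I(E;X_s\mid X_v).$$

The proof is in Appendix B.5. Part (a) recovers the population criterion: the capacity is positive exactly when $E$ exposes every competitor. In part (b), the leading sample cost does not depend on how slightly invariance is violated. All the heterogeneity in the data helps to locate the environments, and checking invariance afterwards is a lower-order cost.

## 6 Comparison with ZIN

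For finite-valued $X$, cross-entropy loss and unrestricted classifiers, the ZIN objective over $\mathcal R$ is

$$\hat H(Y\mid\Phi)+\lambda\max_{\rho\in\mathcal R}\hat I(Y;\rho(Z)\mid\Phi),\tag{5}$$

computed on all $n$ samples. We can write $Y=g(X_v,\xi)$ with finite-valued noise $\xi\perp X_v$. Enlarging $K$ if necessary, assume $\xi\in[K]$.

**Proposition 2.** *Let $X$ be finite-valued, and suppose $r>I(Y;E\mid\Phi)$ for some competitor $\Phi$. There are problems, realizing $\theta$ in the pure setting with $\log|\mathcal R|\le nr$, on which (5) selects $\Phi_v$ with probability tending to zero for every fixed $\lambda\ge0$.*

The proof is in Appendix B.6.

Consider CMNIST with the four feature masks and label noise $\varepsilon\in(0,1/2)$, $\varepsilon\ne0.15$. Here $K=2$ suffices. In both settings,

$$C=h(0.85)-\tfrac12h(0.8)-\tfrac12h(0.9)\approx0.00997$$

for every such $\varepsilon$ (Appendix B.5). In contrast, $I(Y;E\mid X)\le h(\varepsilon)$ tends to zero with $\varepsilon$. The resulting numbers of samples per nat of $\log|\mathcal R|$ are:

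| Label noise | DIN (optimal) | ZIN (at least) |
|---|---|---|
| $0.25$ | $100.3$ | $117$ |
| $0.01$ | $100.3$ | $1300$ |
| $\to0$ | $100.3$ | $\to\infty$ |

Proposition 1(c) explains the gap. ZIN scores a partition only through the label, so it discards the shift $I(E;X_s\mid X_v)$ in the spurious feature itself.

## 7 Concluding Remarks

The cost of a missing environment partition is the description length of the partition divided by the capacity (1). DIN attains this cost by inferring environments once, independently of the features. Joint optimization of partitions and features is therefore not needed for statistical optimality.

The threshold is a worst case over classes of a given size, and structured classes can be easier. The model and the finite family $\mathcal F$ stay fixed as $|\mathcal R|$ grows. The lower-order terms are large, and DIN enumerates partitions and critics, so it is not yet a practical algorithm.

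## Appendix A. More Theoretical Results

### A.1 Adding an Inductive Bias

Lin et al. [1] ask that inductive biases be made explicit. Suppose the bias is a finite list of possible models. Selecting from the list reduces to pairwise tests, and pairs with different pooled laws are easy to separate. For models $\theta,\theta'$ with the same pooled law, define

$$d(\theta,\theta')=\inf\max\{I(E;W\mid U),\ I(E';W\mid U)\}.$$

The infimum is over an admissible extension of each model, with the same law of $(U,W)$ in both.

**Theorem 5.** *Let $X$ be finite-valued, and consider problems with $\log|\mathcal R|\le nr$ that realize $\theta$ or $\theta'$. If $r<d(\theta,\theta')$, some test decides between the two models with worst-case error tending to zero. If $r>d(\theta,\theta')$, the two worst-case errors of every test sum to at least $1-o(1)$.*

The proof is in Appendix B.7. This statement needs no safety requirement.

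### A.2 Soft Partitions and Infinite Classes

A soft partition becomes a hard one when an independent uniform variable is appended to $Z$.

For an infinite class, run DIN on a finite net. If some $\rho$ in the net disagrees with $\rho^*$ with probability at most $\eta\le1/2$, Fano's inequality gives

$$I(E;S\mid\hat U)\le I(\rho(Z);S\mid\hat U)+h(\eta)+\eta\log K.$$

Theorem 3 therefore holds for nets of size at most $e^{nr}$ whenever $r+h(\eta)+\eta\log K<C$.

## Appendix B. Proofs

### B.1 Proof of Theorem 1

**Step 1: the laws.** Put $\ell(e,u,w)=P(E=e\mid U=u,W=w)/\pi_e(u)$, with value zero when $\pi_e(u)=0$. Define

$$\frac{dP_\omega}{dQ}=\ell(\rho_\omega(Z),U,W).$$

Under $Q$, the conditional law of $\rho_\omega(Z)$ given $(U,W)$ is $\pi(U)$. Hence $P_\omega$ is a probability law, under which $(\rho_\omega(Z),U,W)$ is distributed as $(E,U,W)$. Given this triple, $T$ is uniform on $\{t:\rho_\omega(U,t)=E\}$, so $T\perp W\mid(E,U)$. Thus $Z=(U,T)$ is admissible, and $P_\omega$ realizes $\theta$.

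**Step 2: near independence.** Let $f,g$ be the 1-periodic indicators of two intervals. Their Fourier coefficients at $j\ne0$ have modulus at most $1/(\pi|j|)$. For coprime $\omega,\omega'$, Parseval's identity gives

$$\Big|\int_0^1f(\omega t)g(\omega't)\,dt-\int_0^1 f\int_0^1 g\Big|=\Big|\sum_{j\ne0}\hat f(\omega'j)\hat g(-\omega j)\Big|\le\frac1{3\omega\omega'}.$$

Work under $Q^{\otimes n}$ and condition on $\mathcal G=(U_i,W_i)_{i\le n}$. The words $c_\omega=(\rho_\omega(Z_i))_{i\le n}$ all have the same conditional law. For distinct $\omega,\omega'\in\Omega$, their joint conditional law is within total variation $nK^2/(6\omega\omega')\le nK^2/M^2$ of the product law.

**Step 3: soft covering.** Fix $r'$ with $I(E;W\mid U)<r'<r$. Put

$$\Lambda_\omega=\prod_{i\le n}\ell(\rho_\omega(Z_i),U_i,W_i),\qquad\tilde\Lambda_\omega=\Lambda_\omega\mathbf 1\{\Lambda_\omega\le e^{nr'}\}.$$

Under $P_\omega$, $\log\ell$ is integrable with mean $I(E;W\mid U)$. By the law of large numbers,

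$$\epsilon_n:=\mathbb E_Q(\Lambda_\omega-\tilde\Lambda_\omega)=P_\omega^{\otimes n}(\Lambda_\omega>e^{nr'})\to0,$$

and $\epsilon_n$ does not depend on $\omega$.

Let $\Lambda$ and $\tilde\Lambda$ be the averages over $\Omega$. Given $\mathcal G$, each $\tilde\Lambda_\omega$ is a function of $c_\omega$ with values in $[0,e^{nr'}]$ and mean at most one. Step 2 gives

$$\mathrm{Var}_Q(\tilde\Lambda\mid\mathcal G)\le v_n:=\frac{e^{nr'}}{|\Omega|}+\frac{nK^2e^{2nr'}}{M^2}.$$

The prime number theorem gives $|\Omega|=e^{nr-o(n)}$, so $v_n\to0$. Finally,

$$\mathbb E_Q|\Lambda-1|\le\mathbb E_Q(\Lambda-\tilde\Lambda)+\mathbb E_Q\big|\tilde\Lambda-\mathbb E_Q[\tilde\Lambda\mid\mathcal G]\big|+\mathbb E_Q\big(1-\mathbb E_Q[\tilde\Lambda\mid\mathcal G]\big)\le2\epsilon_n+\sqrt{v_n}.$$

The left side is twice the total variation distance. ∎

### B.2 Proof of Theorem 2

**Step 1: feasibility.** Fix $t$ and $z$, and let $A(u,s)$ be the inner sum in (3). Then $\sum_su_sA(u,s)=1$ for each $u$. By (2), for every distribution $q$ on $[m]$ there is $u$ with $\sum_sq_sA(u,s)\le1+1/b$. The minimax theorem for finite games gives (3).

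The system depends on $z$ and on past samples only through finite-valued quantities. Any fixed rule for selecting a solution is therefore measurable.

**Step 2: a pathwise bound.** By (3), the total weight grows by a factor of at most $1+1/b$ per round. There are $e^D$ critics, so each initial weight is $e^{-D}/|\mathcal R|$. Fix $\rho$ and put

$$g_t(\psi)=\sum_up_t(u\mid Z_t)\log\frac{\psi(u,\rho(Z_t))_{S_t}}{u_{S_t}}\in[-B,B].$$

By Jensen's inequality, round $t$ multiplies the weight of $(\rho,\psi)$ by at least $e^{g_t(\psi)}$. One weight cannot exceed the total, so every critic satisfies

$$\sum_{t\le N}g_t(\psi)\le\log|\mathcal R|+D+N/b.$$

**Step 3: a fresh sample.** The kernel $p_t$ depends only on earlier samples. Hence

$$\frac1N\sum_t\mathbb E[g_t(\psi)\mid\text{earlier samples}]=J(\psi):=\mathbb E\log\frac{\psi(\hat U,\rho(Z))_S}{\hat U_S},$$

where the last expectation is over the fresh sample and $\hat U$. Apply the Azuma–Hoeffding inequality with a union bound over critics. With probability at least $1-\delta$, all $\psi$ satisfy

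$$J(\psi)\le\frac{\log|\mathcal R|+D}N+\frac1b+B\sqrt{\frac{2(D+\log(1/\delta))}N}.$$

**Step 4: the best critic.** By (2), choose $\psi$ with $P(S=\cdot\mid\hat U=u,\rho(Z)=e)\le(1+1/b)\psi(u,e)$. Then

$$\mathbb E\log\psi(\hat U,\rho(Z))_S\ge-H(S\mid\hat U,\rho(Z))-1/b.$$

Gibbs' inequality gives $-\mathbb E\log\hat U_S\ge H(S\mid\hat U)$. Thus $J(\psi)\ge I(\rho(Z);S\mid\hat U)-1/b$, and Step 3 completes the proof. ∎

### B.3 Proof of Theorem 3

The following lemma removes the quantization. Equip the input space with a Polish topology generating its Borel sets.

**Lemma 1.** *Let $U_j$ be finite-valued and admissible for $\theta$, with $k_j\to\infty$ and $I(E;S_{k_j}\mid U_j)\le r'$. Let $V_j$ be a function of $U_j$ with values in a fixed compact metric space. Suppose $P(E=\cdot\mid U_j)=\pi(V_j)$ for a fixed continuous map $\pi$.*

*Then, along a subsequence, $(V_j,E,W)$ converges in law to $(V,E,W)$, where $V$ is admissible and $I(E;W\mid V)\le r'$. If also $I(Y;U_j\mid[\Phi]_{k_j})\to0$, then $Y\perp V\mid\Phi$.*

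*Proof.* The laws are tight, so a subsequence converges. The $(E,W)$ marginal is fixed, and bounded continuous functions are dense in $L^1(\theta)$. Therefore

$$\mathbb E[a(V_j)c(E,W)]\to\mathbb E[a(V)c(E,W)]\tag{6}$$

for every continuous $a$ and every bounded measurable $c$.

*Admissibility.* In either setting, admissibility has the form $A\perp V\mid A'$, with $A,A'$ fixed functions of $(E,W)$. This is equivalent to

$$\mathbb E\big[a(V)\,f(A')\,(g(A)-\mathbb E[g(A)\mid A'])\big]=0$$

for all continuous $a$ and bounded measurable $f,g$. These identities hold for $V_j$ and pass to the limit by (6).

*Information.* By (6), $P(E=\cdot\mid V)=\pi(V)$. Entropy is continuous on the simplex, so $H(E\mid U_j)\to H(E\mid V)$.

Fix $k$ and a strictly positive conditional distribution $q(e\mid v,s)$ that is continuous in $v$. For $k_j\ge k$, Gibbs' inequality and (6) give

$$H(E\mid U_j,S_{k_j})\le-\mathbb E\log q(E\mid V_j,S_k)\to-\mathbb E\log q(E\mid V,S_k).$$

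The infimum of the limit over $q$ is $H(E\mid V,S_k)$. To see this, mix the true conditional distribution with a small multiple of the uniform one. Then approximate it in $L^1$ by continuous conditional distributions with the same positive lower bound.

By martingale convergence, $H(E\mid V,S_k)\to H(E\mid V,W)$. Hence $\limsup_jH(E\mid U_j,S_{k_j})\le H(E\mid V,W)$, which gives $I(E;W\mid V)\le r'$.

*Invariance.* Fix $k$ and $y$, a continuous $a$, and a function $f$ of $[\Phi]_k$, with $|a|,|f|\le1$. For $k_j\ge k$, Pinsker's inequality gives

$$\Big|\mathbb E\big[a(V_j)f\cdot(\mathbf 1\{Y=y\}-P(y\mid[\Phi]_{k_j}))\big]\Big|\le\sqrt{I(Y;U_j\mid[\Phi]_{k_j})/2}\to0.$$

Also $P(y\mid[\Phi]_{k_j})\to P(y\mid\Phi)$ in $L^1$. By (6),

$$\mathbb E\big[a(V)f\cdot(\mathbf 1\{Y=y\}-P(y\mid\Phi))\big]=0.$$

A monotone class argument gives $Y\perp V\mid\Phi$. ∎

We now prove the theorem.

**Step 1: estimation.** Our parameters give $G=n^{o(1)}$ and $D=n^{o(1)}$. The triple $(Y,\hat U,[\Phi]_k)$ therefore takes $n^{o(1)}$ values. Its empirical law on the held-out samples has expected total variation error at most $n^{-1/4+o(1)}$.

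Two laws on $A$ points at total variation distance $\eta$ have entropies differing by at most $\eta\log A+h(\eta)$. Thus every plug-in quantity in (4) has error at most $n^{-1/5}$ with probability tending to one, uniformly over problems.

**Step 2: safety.** If $Y\perp Z\mid\Phi$, then $H(Y\mid[\Phi]_k,\hat U)\ge H(Y\mid\Phi,\hat U)=H(Y\mid\Phi)$. Hence

$$I(Y;\hat U\mid[\Phi]_k)\le H(Y\mid[\Phi]_k)-H(Y\mid\Phi)\to0,$$

at a rate depending only on the law of $W$. The objective at $\Phi$ therefore tends to $H(Y\mid\Phi)$. At any $\Phi'$ it is at least $H(Y\mid\Phi')-o(1)$. This proves safety, and shows that $\Phi_v$ beats every extractor with larger risk.

**Step 3: competitors.** Fix $r<r'<C$. We claim that there are $\tau>0$ and $k_0$ such that, for every competitor $\Phi$, every $k\ge k_0$ and every finite-valued admissible $U$,

$$I(E;S_k\mid U)\le r'\quad\Longrightarrow\quad I(Y;U\mid[\Phi]_k)\ge\tau.\tag{7}$$

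Otherwise, since $\mathcal F$ is finite, one competitor has counterexamples $U_j$ with $k_j\to\infty$ and penalties tending to zero. Lemma 1 with $V_j=P(E=\cdot\mid U_j)$ then gives $C(\Phi)\le r'$, a contradiction.

Apply Theorem 2 to $\rho^*$ with $\delta=1/n$. For large $n$, it gives $I(E;S_k\mid\hat U)\le r+o(1)\le r'$ with probability at least $1-1/n$. The variable $\hat U$ is admissible because it is a randomized function of $Z$.

By (7), every competitor has objective at least $\lambda\tau-o(1)$. The objective at $\Phi_v$ is at most $\log|\mathcal Y|+o(1)$. So $\lambda_0=(1+\log|\mathcal Y|)/\tau$ suffices.

For finite-valued extractors, $[\Phi]_k$ eventually determines $\Phi$, and the population penalty in Step 2 is exactly zero. Since $n^{-1/5}\log n\to0$, the same argument allows $\lambda=\log n$. ∎

### B.4 Proof of Theorem 4

Choose a competitor $\Phi$ and an admissible $U$ with $Y\perp U\mid\Phi$ and $I(E;W\mid U)<r$. Take $\mathcal R$, $Q$ and $P_\omega$ from Theorem 1.

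Under $Q$ we have $Y\perp Z\mid\Phi$, and $\Phi$ has smaller risk than $\Phi_v$. A safe learner therefore returns $\Phi_v$ with probability $o(1)$ under $Q^{\otimes n}$. By Theorem 1, the same holds on average over $P_\omega^{\otimes n}$, and hence for some $\omega=\omega_n$. ∎

### B.5 Proof of Proposition 1

(a) If $Y\perp U\mid\Phi$, then

$$I(E;W\mid U)\ge I(E;Y\mid\Phi,U)=I(E,U;Y\mid\Phi)\ge I(E;Y\mid\Phi).$$

A constant $U$ gives the upper bound. If $Y\perp E\mid\Phi$, then $U=E$ gives $C(\Phi)=0$.

(b) There is a bounded function $f(W)=c(\Phi)(\mathbf 1\{Y=y\}-P(y\mid\Phi))$ whose conditional means $a_e=\mathbb E[f\mid E=e]$ are not both zero. Since $\mathbb Ef=0$, we have $a_1\ne a_2$. Every $U$ allowed in (1) satisfies

$$0=\mathbb E[f\mid U]=a_1P(E=1\mid U)+a_2P(E=2\mid U).$$

So $U\perp E$. Together with $W\perp U\mid E$, this gives $U\perp(E,W)$ and $I(E;W\mid U)=I(E;W)$.

(c) Every $U$ allowed in (1) satisfies both $Y\perp U\mid X_v$ and $Y\perp U\mid X$. Thus

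$$\sum_{x_s}P(x_s\mid x_v,u)\,P(Y=\cdot\mid x_v,x_s)=P(Y=\cdot\mid x_v).$$

Linear independence forces $X_s\perp U\mid X_v$, and hence $W\perp U\mid X_v$. Therefore

$$I(E;W\mid U)\ge I(E;W\mid U,X_v)=I(E,U;W\mid X_v)\ge I(E;W\mid X_v).$$

The choice $U=X_v$ attains this bound, and the chain rule gives the stated formula. ∎

**The CMNIST capacity.** Let $A=\mathbf 1\{X_2=Y\}$. Since $(X_1,Y)\perp(E,A)$,

$$I(E;W)=I(E;W\mid X_1)=I(E;A)=h(0.85)-\tfrac12h(0.8)-\tfrac12h(0.9).$$

The competitors are $X$ and, if $\varepsilon>0.15$, also $X_2$. Parts (b) and (c) give $C(X)=I(E;A)$.

If $Y\perp U\mid X_2$, then $A\perp U$, because $P(A=1\mid X_2)=0.85$. Hence $I(E;W\mid U)\ge I(E;A\mid U)\ge I(E;A)$. With (a), this gives $C(X_2)=I(E;A)$.

### B.6 Proof of Proposition 2

Let $Z=(E,\xi_2,\dots,\xi_M)$ with $M=\lfloor e^{nr}\rfloor$. The $\xi_j$ are independent copies of $\xi$, independent of $(E,W)$. Let $\mathcal R$ consist of the coordinate maps. This problem realizes $\theta$ in the pure setting.

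**Step 1: the penalty of $\Phi$.** Let $W$ take $m$ values. Empirical mutual information is at most the divergence of the joint empirical law from the true product law. The method of types [24, Theorem 11.2.1] therefore gives

$$P\big(\hat I(\xi_j;W)>x\big)\le(n+1)^{Km}e^{-nx}.$$

Also $\hat I(Y;\xi_j\mid\Phi)\le\hat I(\xi_j;W)$. A union bound, together with $I(Y;E\mid\Phi)<r$, bounds the penalty of $\Phi$ by $r+o_P(1)$. The penalty is also at most $\hat H(Y\mid\Phi)$. It is thus at most $\min\{r,H(Y\mid\Phi)\}+o_P(1)$.

**Step 2: the penalty of $\Phi_v$.** Fix $0\le r'<\min\{r,H(Y\mid X_v)\}$. Let $\xi'$ equal $\xi$ with probability $a$, and an independent copy otherwise. Then $\xi'$ has the law of $\xi$ and is independent of $X_v$. The quantity

$$I(\xi';X_v,Y)=I(Y;\xi'\mid X_v)$$

varies continuously from $0$ to $H(Y\mid X_v)$ as $a$ runs over $[0,1]$. Choose $a$ so that it equals $r'$.

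We use the covering lemma [23, Lemma 3.3]. Fix a finite joint law with mutual information below $r$, and draw an i.i.d. sequence from one marginal. Among $e^{nr-o(n)}$ independent i.i.d. sequences from the other marginal, some sequence has joint empirical law arbitrarily close to the given law, with probability tending to one.

Applied to $(\xi',(X_v,Y))$, this shows that the penalty of $\Phi_v$ is at least $r'-o_P(1)$. Since $r'$ was arbitrary, it is at least $\min\{r,H(Y\mid X_v)\}-o_P(1)$.

The objective at $\Phi_v$ thus exceeds that at $\Phi$ by at least $H(Y\mid X_v)-H(Y\mid\Phi)-o_P(1)$. This is positive with probability tending to one. ∎

### B.7 Proof of Theorem 5

Write $d=d(\theta,\theta')$.

**Impossibility.** Let $d<r'<r$, and choose a common $U$ with both conditional informations below $r'$. Apply Theorem 1 at rate $r'$ to each model. Both mixtures approach the same law $Q^{\otimes n}$. The union of the two partition classes has size at most $e^{nr}$ for large $n$, which proves the claim.

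**A test.** Let $r<r'<d$. For large $n$, $S_k$ determines $W$. Let $\mathcal A_n(\theta)$ be the set of laws of $(U,W)$ for which $U\in\mathcal U$ is admissible for $\theta$ and $I(E;W\mid U)\le r'$.

Run Stage 1 of DIN. Answer $\theta$ if the held-out empirical law of $(\hat U,W)$ is within total variation $n^{-1/5}$ of $\mathcal A_n(\theta)$, and answer $\theta'$ otherwise.

By Theorem 2, the true law of $(\hat U,W)$ lies in the set of the true model with probability tending to one. By Step 1 of B.3, it suffices to show that $\mathcal A_n(\theta)$ and $\mathcal A_n(\theta')$ are eventually more than $2n^{-1/5}$ apart.

If they are not, there are laws $\mu_j$ and $\mu_j'$ from the respective sets with $\mathrm{TV}(\mu_j,\mu_j')\to0$. Map each $u$ to the pair

$$\big(P(E=\cdot\mid U=u),\ P(E'=\cdot\mid U=u)\big),$$

computed in the two extensions and defined arbitrarily on null values. Apply Lemma 1 to each model with this pair as $V_j$, along a common subsequence.

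The two limits have the same law of $(V,W)$. Each is admissible and has conditional information at most $r'$. Hence $d\le r'$, a contradiction. ∎
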